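# Asymptotic Cost of Power-Weighted Tours, Trees and Matchings for Gaussian and Other Vanishing Densities

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

## Abstract

Let $L$ be the least value of $\sum_e\|e\|^\alpha$ over the traveling salesman tours, spanning trees or matchings of $M$ independent points with density $p$ in $\Re^n$, $n\ge2$. The Beardwood–Halton–Hammersley formula for $L$ contains $\int p^{1-\alpha/n}$, which is infinite for a Gaussian density once $\alpha\ge n$. We prove a two-term formula that remains valid across this threshold. It consists of a volume integral over the well sampled region and a surface integral over its edge, and its error in $L^1$ is of smaller order than the surface integral. The formula holds for $\alpha>n-1/2$ if $p$ is smooth, positive and satisfies a von Mises condition. It holds for $\alpha>n-1/2+n/(2\theta)$ if $p$ is the $\theta$-th power of a smooth defining function of a bounded connected domain. For the standard Gaussian and $\alpha>n$, $L$ is asymptotically a positive constant times $\log^{n-1-\alpha/2}M$.

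**keywords:** traveling salesman; minimal spanning tree; minimal matching; nearest neighbor; gaussian; boundary effect

## 1 Introduction

Let $\mathcal X=\{X_1,\dots,X_M\}$ be independent points with a density $p$ on $\Re^n$, $n\ge2$. Our subject is the behavior, as $M\to\infty$, of

$$L(\mathcal X)=\min_G\sum_{\{x,y\}\in G}\|x-y\|^\alpha,\tag{1}$$

where $G$ runs over the tours, the spanning trees or the matchings of $\mathcal X$. For $\alpha<n$, the theory that began with Beardwood, Halton and Hammersley [4] gives, under tail conditions,

$$L(\mathcal X)\sim\beta\int(Mp)^{1-\alpha/n}dx.\tag{2}$$

For a Gaussian density the right side is infinite when $\alpha\ge n$. Already squared edge lengths in the plane fall outside (2).

Liitiäinen [8] determined what happens to nearest neighbor distances of a standard Gaussian sample when $\alpha>n$. Their $\alpha$-moments come from a thin shell at the edge of the sample. That paper asks for a more abstract treatment, for general densities, and for a link with the boundary effect of [9]. Its proof uses the exact distribution of a nearest neighbor distance. No such formula is available for an optimal tour or matching, whose edges may depend on distant points.

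We show that the optimization problems obey a law of the same kind, and that it combines with (2) into one expansion. With $U=-\log p$,

$$L(\mathcal X)=\beta\int_{Mp\ge\|\nabla U\|^n}(Mp)^{1-\alpha/n}dx+(\kappa+o(1))\int_{Mp=\|\nabla U\|^n}\|\nabla U\|^{n-1-\alpha}dS,\tag{3}$$

where $o(1)$ tends to zero in $L^1$. We prove (3) for $\alpha>n-1/2$ and a class of smooth light-tailed densities containing all nondegenerate Gaussians. The constant $\kappa$ is the same throughout the class. We also prove (3) for densities that vanish regularly to order $\theta$ on a smooth boundary, if $\alpha>n-1/2+n/(2\theta)$. There $\kappa$ depends on the density only through $\theta$.

For example, for the tour with squared edge lengths through $M$ standard Gaussian points in the plane,

$$L(\mathcal X)-2\pi\beta\log\frac M{\log M}$$

converges in $L^1$ to a constant.

## 2 Definitions

Throughout, $n\ge2$. The closed Euclidean ball is $B(x,r)$, $V_n$ is the volume of $B(0,1)$, and $dS$ is surface measure. The last component of $y\in\Re^n$ is called its height.

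For a graph $G$ on a finite set $X\subset\Re^n$, the sum in (1) is written $|G|$. We let $L(X)$ be the minimum of $|G|$ over the solutions of one of four problems.

1. *Tour.* A cycle visiting each point once (a loop or a double edge if $\#X\le2$).
2. *Tree.* A spanning tree.
3. *Matching.* A matching that leaves at most one point uncovered.
4. *Neighbor graph.* A directed graph in which each point has edges to $k$ other points. We put $L(X)=0$ if $\#X\le k$.

Also $L(\emptyset)=0$. In the last problem $L(\mathcal X)=\sum_i\sum_{j\le k}d_{i,j}^\alpha$, where $d_{i,j}$ is the distance from $X_i$ to its $j$-th nearest neighbor. In the other three we set $k=1$.

Put $\Omega=\{p>0\}$ and $U=-\log p$ on $\Omega$. We consider two classes of densities, each with an index $\gamma$.

**(A)** The density $p$ is positive and $C^2$ on $\Re^n$ and tends to zero at infinity, $\nabla U\ne0$ outside a compact set, and

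$$\|\nabla^2U(x)\|\,/\,\|\nabla U(x)\|^2\to0\qquad(\|x\|\to\infty).\tag{4}$$

Here $\gamma=0$.

**(B)** We have $p=\max(\varphi,0)^\theta$ with $\theta>0$ and $\varphi\in C^2(\Re^n)$, the set $\Omega$ is bounded and connected, and $\nabla\varphi\ne0$ on $\partial\Omega$. Here $\gamma=1/\theta$.

Equation (4) is a multivariate von Mises condition. Class (A) contains the nondegenerate Gaussians, their convolutions with compactly supported distributions, and the densities proportional to $\exp(-(1+\|x\|^2)^s)$, $s>0$.

The edge of the sample is the surface $\Sigma_M=\{x\in\Omega:Mp(x)=\|\nabla U(x)\|^n\}$. The two integrals in (3) are

$$I_M=\int_{\{x\in\Omega:\ Mp\ge\|\nabla U\|^n\}}(Mp)^{1-\alpha/n}dx,\qquad A_M=\int_{\Sigma_M}\|\nabla U\|^{n-1-\alpha}dS.\tag{5}$$

The Poisson process with intensity $Mp$ is denoted by $\mathcal P$. Positive constants $c$ may depend on $n,\alpha,k$ and $p$, and may change between occurrences. Further dependence is shown as in $c(T)$. We write $a\lesssim b$ for $a\le cb$, and $a\asymp b$ if also $b\lesssim a$.

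## 3 Main Results and Previous Work

The classical result is the following [4, 17, 19].

**Theorem 1.** *Let $1\le\alpha<n$ and let $p$ have bounded support. For tours, trees and matchings, almost surely*

$$M^{\alpha/n-1}L(\mathcal X)\to\beta\int p^{1-\alpha/n}dx,$$

*where $\beta>0$ depends only on the problem, $n$ and $\alpha$.*

Extensions to unbounded support assume $\alpha<n$ and a moment condition [12, 13, 19]. For $\alpha\ge n$, the known laws concern uniform samples or densities bounded away from zero on a bounded support [1, 11, 18]. Bounds for the error in (2) and for the boundary effect in a cube appear in [2, 14], and a boundary correction for nearest neighbor moments is computed in [9]. For Gaussian samples, Penrose [10] found the limit law of the longest edge of the tree, and [8] gives the mean of the neighbor graph cost for $\alpha>n$.

We know of no earlier law of large numbers for tours, trees or matchings on a Gaussian sample with $\alpha\ge n$, and of no identification of a second term in (2) for tours or matchings. Our main result gives both.

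**Theorem 2.** *Assume (A) or (B), and let*

$$\alpha>n-\frac12+\frac{n\gamma}2.\tag{6}$$

*For each of the four problems there are constants $\beta>0$ and $\kappa\in\Re$ such that*

$$E\big|L(\mathcal X)-\beta I_M-\kappa A_M\big|=o(A_M)\qquad(M\to\infty).$$

*The constant $\beta$ depends only on the problem, $n$ and $\alpha$. The constant $\kappa$ depends only on these and $\gamma$.*

The balance of the two terms changes at $\alpha_c=n+n\gamma$, which satisfies (6).

**Corollary 1.** *In the setting of Theorem 2, let $\alpha\ne\alpha_c$ and $\tau=\kappa+n\beta/(\alpha-\alpha_c)$.*

*(i) If $\alpha>\alpha_c$, then $\tau>0$ and $L(\mathcal X)/A_M\to\tau$ in $L^1$.*

*(ii) If $\alpha<\alpha_c$, then $\int_\Omega p^{1-\alpha/n}<\infty$ and, in $L^1$,*

$$\frac1{A_M}\Big(L(\mathcal X)-\beta M^{1-\alpha/n}\int_\Omega p^{1-\alpha/n}dx\Big)\to\tau.$$

**Corollary 2.** *For the standard Gaussian, $A_M\sim nV_n(2\log M)^{n-1-\alpha/2}$. Thus for $\alpha>n$,*

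$$L(\mathcal X)/(2\log M)^{n-1-\alpha/2}\to nV_n\tau>0\quad\text{in }L^1.$$

*For $\alpha=n$, with $o(1)$ understood in $L^1$,*

$$L(\mathcal X)=\beta V_n\big(2\log M-n\log(4\pi\log M)\big)^{n/2}+(\kappa+o(1))\,nV_n(2\log M)^{n/2-1}.$$

Subtracting the neighbor graph costs for $k$ and $k-1$ recovers the existence of the limit in [8].

We do not compute $\beta$ or $\kappa$. Condition (6) comes from our error bound in the interior of the sample, and we do not claim that it is sharp. It excludes the ordinary length $\alpha=1$. Polynomial tails are not treated.

## 4 Outline of the Proof

Let $\ell$ be a positive $C^1$ function on $\Omega$ that equals $1/\|\nabla U\|$ outside a compact subset of $\Omega$. It is the distance over which $p$ changes by a bounded factor. Put

$$Y=Mp\,\ell^n\ \text{ on }\Omega,\qquad Y=0\ \text{ elsewhere.}$$

For large $M$ we have $\Sigma_M=\{Y=1\}$ and

$$I_M=\int_{Y\ge1}\ell^{\alpha-n}Y^{1-\alpha/n}dx,\qquad A_M=\int_{\Sigma_M}\ell^{\alpha-n+1}dS.$$

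Following the decomposition in [8], we take $T$ large and $\epsilon$ small and divide $\Omega$ into

$$S_1=\{Y\ge T\},\qquad S_2=\{\epsilon\le Y<T\},\qquad S_3=\{0<Y<\epsilon\}.$$

Region $S_1$ is cut into cubes of side about $\ell Y^{-1/(2n)}$. Cutting the solution and freezing the density then both cause a relative error close to $Y^{-1/(2n)}$. Condition (6) makes these errors summable.

Most of $S_2$ is filled with boxes of width $w\ell$, where $w$ is a third parameter. After rescaling, each box carries approximately the same Poisson process, whose intensity depends only on the height. Region $S_3$ and the gaps between boxes contribute little.

The main issue is to justify the cutting. For $\alpha>1$ there is no triangle inequality, and worst-case bounds are much larger than $A_M$. Lemma 1 repairs a broken solution at a price expressed in nearest neighbor distances. We need no bound on the longest edge of an optimal solution: cutting a long edge saves more than it costs to reconnect its ends by short steps.

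A random quantity $\xi$ will be called *negligible* if

$$\lim_{T\to\infty}\limsup_{\epsilon\to0}\limsup_{w\to\infty}\limsup_{M\to\infty}\frac{E|\xi|}{A_M}=0.\tag{7}$$

From now on (6) is assumed. In particular $\alpha>1$ and $\alpha>n-1$.

## 5 Auxiliary Results

Fix $K>k+1$ so large that among any $K$ unit vectors two have inner product at least $7/8$. For a finite set $X$, let $d_X(y)$ be the least radius of a ball about $y$ containing $\min(K,\#X)$ points of $X$. This function of $y$ is 1-Lipschitz.

Write $\mathrm{MST}$ for the tree functional. For a finite $F\subset\Re^n$, not necessarily contained in $X$, put

$$W_X(F)=\mathrm{MST}(F)+\sum_{y\in F}d_X(y)^\alpha.$$

Clearly

$$W_X(F\cup F')\le W_X(F)+W_X(F')\qquad\text{if }F\cap F'\ne\emptyset.\tag{8}$$

A *partial solution* on $X$ with *loose set* $Z\subset X$ means, for the four problems respectively:

1. disjoint paths covering $X$, single points allowed, with all ends in $Z$;
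2. a spanning forest each of whose components meets $Z$;
3. a matching covering $X\setminus Z$;
4. a directed graph in which each point outside $Z$ has $k$ out-neighbors.

The proof of the next lemma combines three known devices: the exchange of nearly parallel edges [5] (see [6] for a recent use of edge exchanges with power weights), Sekanina's ordering of a tree [16] as used in [3], and the merging of subtours along a line [7].

**Lemma 1.** *There is $c_0$, depending only on $n,\alpha,k$, such that for every partial solution $G$ on $X$ with loose set $Z$ and every finite nonempty $F\supset Z$,*

$$L(X)\le|G|+c_0W_X(F).$$

*Proof.* Write $d=d_X$. If $\#X<K$, then $L(X)\lesssim d(y)^\alpha$ for any $y$, so assume $\#X\ge K$. For the neighbor graph it suffices to join each $z\in Z$ to its $k$ nearest neighbors.

*1. Moving a tree onto $X$.* Suppose that each $y\in F$ is given a set $Z_y\subset X\cap B(y,6d(y))$ of one or two points, and let $Z'=\bigcup_yZ_y$. Then

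$$\mathrm{MST}(Z')\lesssim W_X(F).\tag{9}$$

To see this, root a minimal spanning tree of $F$. Join the points of $Z_y$ to each other, and join $Z_y$ to $Z_{y'}$ by one edge if $y'$ is the parent of $y$. Since $d$ is 1-Lipschitz, that edge has length at most $7\|y-y'\|+12d(y)$.

For the tree problem, let $Z_y$ consist of a point of $X$ nearest to $y$. Then $Z\subset Z'$, and adding a spanning tree of $Z'$ makes $G$ connected. It remains to treat tours and matchings.

*2. Opening short edges.* Shrink $Z$ to the exact set of path ends or uncovered points. Replace $G$ by a cheapest partial solution with the same vertex degrees. We claim that a ball of radius $r$ containing $K$ points of $X\setminus Z$ contains an endpoint of an edge of length at most $5r$.

Suppose not. For tours, orient each path and take the outgoing edges of the $K$ points. For matchings, take their edges, directed away from them. Two of these edges, $a\to b$ and $a'\to b'$, have directions with inner product at least $7/8$. The four endpoints are distinct. If the lengths are $u\le v$, then

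$$\|(b-a)-(b'-a')\|^2\le v^2-\tfrac74uv+u^2\le(v-u/2)^2.$$

As $u>5r$, we get $\|b-b'\|\le v-u/2+2r<v$ and $\|a-a'\|\le2r<u$. Replacing the two edges by $aa'$ and $bb'$ lowers the cost and preserves degrees. For tours the result is again a system of paths, whether the two edges were on one path or on two. This contradiction proves the claim.

Put $Z_y=\{y\}$ for $y\in Z$. For other $y\in F$, let $Z_y$ consist of a point of $Z\cap B(y,d(y))$ if there is one. Otherwise let $Z_y$ consist of the endpoints of an edge given by the claim. Delete all these edges from $G$. The exact loose set is now $Z'$, and (9) holds.

*3. Closing.* By [16], the vertices of a finite tree can be listed so that consecutive ones are at most three edges apart. A Euclidean minimal spanning tree has bounded degrees, since adjacent edges make an angle of at least $\pi/3$. Hence $Z'$ has a listing $z_1,z_2,\dots$ with

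$$\sum_i\|z_i-z_{i+1}\|^\alpha\lesssim\mathrm{MST}(Z').\tag{10}$$

For matchings, add the edges $z_1z_2,z_3z_4,\dots$.

For tours, list each isolated point twice in succession. This gives a list $a_1,b_1,\dots,a_m,b_m$ of all path ends. Adding the links $a_ib_i$ produces disjoint cycles. For $i=1,\dots,m-1$ in turn, let $xb_i$ be the current link at $b_i$. If it is not on the same cycle as $a_{i+1}b_{i+1}$, replace these two links by $xa_{i+1}$ and $b_ib_{i+1}$. This merges the two cycles.

By induction, before step $i$ the first $i$ pairs lie on one cycle, the later links are unchanged, and $x\in\{a_i,b_{i-1}\}$. We therefore end with a tour in which each link joins entries at most three places apart. The links cost at most a constant times the sum in (10). □

A *block* is a rectangular box $Q$ together with a finite nonempty set $F_Q$ and, for each $z\in Q$, a finite set $F_Q(z)$ that contains $z$ and meets $F_Q$. We think of $F_Q(z)$ as a route from $z$ to $F_Q$. Define

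$$\Delta_X(Q)=W_X(F_Q)+\max_{z\in X\cap Q}W_X(F_Q(z))+\sum_{z\in X\cap Q}\Big(W_X(F_Q(z))-\frac{\operatorname{dist}(z,\partial Q)^\alpha}{2c_0}\Big)_+,\tag{11}$$

where an empty maximum is zero.

**Lemma 2.** *Take a finite set $X$ and finitely many disjoint blocks.*

*(a) We have $\sum_QL(X\cap Q)\le L(X)+c_0\sum_Q\Delta_{X\cap Q}(Q)$.*

*(b) There is a set $Z\subset X$, consisting of the points outside the blocks and at most $K$ points from each block, such that*

$$L(X)\le\sum_QL(X\cap Q)+c_0W_X(F)$$

*for every finite nonempty $F\supset Z$.*

*Proof.* (a) We may assume that $\#X>k$ and that no block contains all of $X$. Let $G$ be optimal for $X$, let $G_Q$ be its restriction to $X\cap Q$, and let $Z_Q$ be the points of $X\cap Q$ that have an edge with its other endpoint outside $Q$. Each such edge has two endpoints, so

$$\sum_Q|G_Q|+\frac12\sum_Q\sum_{z\in Z_Q}\operatorname{dist}(z,\partial Q)^\alpha\le L(X).$$

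The graph $G_Q$ is a partial solution. Its loose set is $Z_Q$, together with the uncovered point of a matching if that point lies in $Q$. Apply Lemma 1 on $X\cap Q$ to the union of $F_Q$ and the routes of the loose points, and use (8). The maximum in (11) accounts for the uncovered point.

(b) Take an optimal solution in each block, and for tours delete one edge from each. The union is a partial solution on $X$ with a loose set as described. Apply Lemma 1. □

**Lemma 3.** *If $P(X_1\in H)\le1/2$, the law of $\mathcal X\cap H$ has a density bounded by an absolute constant with respect to that of $\mathcal P\cap H$. For finitely many disjoint boxes with $P(X_1\in Q)\le1/6$,*

$$E\Big|\sum_Q\big(L(\mathcal X\cap Q)-EL(\mathcal P\cap Q)\big)\Big|\lesssim\Big(\sum_QE[L(\mathcal P\cap Q)^2]\Big)^{1/2}.$$

*Proof.* The sample $\mathcal X$ is distributed as $\mathcal P$ conditioned on $\#\mathcal P=M$. At a configuration with $j$ points, the density is $P(\#(\mathcal P\setminus H)=M-j)/P(\#\mathcal P=M)$, which is bounded by Stirling's formula.

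For the second claim, divide the boxes into three groups of probability at most $1/2$ each. In each group use the first claim, the Cauchy–Schwarz inequality and the independence of the sets $\mathcal P\cap Q$. □

We turn to the geometry of the density. The sublevel sets of $U$ are compact. Let $\nu=\nabla U/\|\nabla U\|$. In both (A) and (B),

$$\nabla^2U/\|\nabla U\|^2=\gamma\nu\nu^T+o(1)\qquad(U\to\infty).$$

Differentiation gives, in the same limit,

$$\nabla\ell=-\gamma\nu+o(1),\qquad\ell\,\nabla\log Y=-(1+n\gamma)\nu+o(1),\qquad\operatorname{div}(\ell\nu)=-\gamma+o(1).\tag{12}$$

The gradients of $\log\ell$, $\log p$ and $\log Y$ are thus $O(1/\ell)$ on $\Omega$. In case (B) also $\operatorname{dist}(x,\partial\Omega)\gtrsim\ell(x)$. Hence there is $c_1>0$ such that for $\delta\le c_1$,

$$\ell,\ p\text{ and }Y\text{ vary by a factor }1+O(\delta)\le2\text{ on }B(x,\delta\ell(x)).\tag{13}$$

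Let $\Phi_s$ be the flow of the $C^1$ field $\ell\nu$ on $\{U\ge u_0\}$, with $u_0$ large. Then $U(\Phi_sx)=U(x)+s$, so the flow is defined whenever $U(x)+s\ge u_0$. By (12) and Liouville's formula,

$$\frac{\ell(\Phi_sx)}{\ell(x)}=e^{-\gamma s+O(\omega|s|)},\qquad\frac{Y(\Phi_sx)}{Y(x)}=e^{-(1+n\gamma)s+O(\omega|s|)},\qquad\det D\Phi_s(x)=e^{-\gamma s+O(\omega|s|)}.\tag{14}$$

Here $\omega$ bounds the errors in (12) along the trajectory. We take $u_0$ so large that $\log Y$ decreases at rate at least $1/2$. For large $M$, the set $\Sigma_M$ is then a compact $C^1$ hypersurface, each flow line crosses it once, and $\min_{\Sigma_M}U\to\infty$.

Define the profile

$$\Lambda(h)=e^{-h}\ \text{ in case (A)},\qquad\Lambda(h)=(1-\gamma h)_+^{\theta}\ \text{ in case (B)}.$$

For $x\in\Sigma_M$ choose an orthogonal matrix $O_x$ with last column $\nu(x)$, and define the chart $\Psi_x(y)=x+\ell(x)O_xy$.

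**Lemma 4.** *As $M\to\infty$, uniformly for $x\in\Sigma_M$ and for $y$ in a bounded set,*

$$M\ell(x)^np(\Psi_xy)\to\Lambda(h),\qquad Y(\Psi_xy)\to\Lambda(h)^{1+n\gamma},\qquad\frac{\ell(\Psi_xy)}{\ell(x)}\to\Lambda(h)^\gamma.$$

*Here $h$ is the height of $y$, and $\ell$ is taken to be zero outside $\Omega$.*

*Proof.* Recall that $Y(x)=1$. In case (A), $\nabla\ell\to0$ gives $\ell(x)=o(\|x\|)$ and then $\ell(\Psi_xy)/\ell(x)\to1$. By (4), the Hessian of $U\circ\Psi_x$ tends to zero. Thus $U(\Psi_xy)-U(x)\to h$.

In case (B), $\ell=\varphi/(\theta\|\nabla\varphi\|)$ near $\partial\Omega$, and $\ell(x)\to0$. Taylor's formula gives $\varphi(\Psi_xy)/\varphi(x)\to1-\gamma h$, and $\|\nabla\varphi(\Psi_xy)\|/\|\nabla\varphi(x)\|\to1$. □

The next lemma extends the asymptotic uniformity of $Y$ found in [8, Lemma 12]. Put

$$\zeta=\frac{\gamma(\alpha-n+1)}{1+n\gamma}.$$

**Lemma 5.** *Let $\psi\ge0$ have finitely many discontinuities on $(0,\infty)$, and suppose that $y^\zeta\psi(y)=O(\min(y^\delta,y^{-\delta}))$ for some $\delta>0$. Then*

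$$\frac1{A_M}\int_\Omega\ell^{\alpha-n}\psi(Y)dx\to\frac1{1+n\gamma}\int_0^\infty\psi(y)y^{\zeta-1}dy=\int_{\Lambda>0}\Lambda^{\gamma(\alpha-n)}\psi(\Lambda^{1+n\gamma})dh.$$

*Proof.* Increase $u_0$ so that $\omega$ is small compared with $\delta$. Parametrize $\{U>u_0\}$ by $\Phi_sx$, $x\in\Sigma_M$. By (12), the unit normal of $\Sigma_M$ is $\nu+o(1)$. The integral over $\{U>u_0\}$ therefore equals

$$(1+o(1))\int_{\Sigma_M}\ell(x)^{\alpha-n+1}\int_{u_0-U(x)}^\infty\Big(\frac{\ell(\Phi_sx)}{\ell(x)}\Big)^{\alpha-n}\det D\Phi_s(x)\,\psi(Y(\Phi_sx))\,ds\,dS(x).$$

By (14), the inner integrand is dominated by a fixed function decaying exponentially in $|s|$. For almost every $s$ it converges, uniformly in $x$, to $e^{-\gamma(\alpha-n+1)s}\psi(e^{-(1+n\gamma)s})$. Dominated convergence and the substitution $y=e^{-(1+n\gamma)s}$ give the stated limit.

On $\{U\le u_0+1\}$, $Y$ is of order $M$. The set $\{U\le u_0\}$ thus contributes $O(M^{-\zeta-\delta})$. Applying the parametrization to the fixed positive number $\int_{u_0<U<u_0+1}\ell^{\alpha-n}$ shows that $A_M^{-1}=O(M^{\zeta+\delta/2})$. So this contribution is $o(A_M)$.

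The last equality in the lemma follows from $\Lambda'=-\Lambda^{1-\gamma}$. □

Our error terms are controlled by moment bounds of the form

$$E[d_X(y)^q]\le c(q)\,r^q\qquad\text{for all }q\ge1.\tag{15}$$

A Poisson or binomial variable with mean $m$ is less than $K$ with probability $O(e^{-m/2})$. Hence (15) holds for a Poisson process $X$ on a box $Q$ and a point $y\in\bar Q$, provided that

$$E\,\#(X\cap B(y,tr))\gtrsim t\qquad\text{for }2\le t\le\operatorname{diam}(Q)/r.\tag{16}$$

The bound remains true if a fixed point of $Q$ is added to $X$. This lets us estimate sums over $z\in X$ by the Mecke formula. For $\mathcal X$ we condition on $X_1=z$ instead.

**Lemma 6.** *For large $M$ and $Y(y)\ge1$, the bound (15) holds for $X=\mathcal X$ with $r=(Mp(y))^{-1/n}=\ell(y)Y(y)^{-1/n}$. It also holds conditionally on $X_1=z$, uniformly in $z$.*

*Proof.* We use only $X_2,\dots,X_M$. By (13), the mean number of these points in $B(y,tr)$ is of order $t^n$ while $tr\le c_1\ell(y)$, and the mean number in $B(y,c_1\ell(y))$ is of order $Y(y)$.

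For larger radii, follow the flow backward. With $y_s=\Phi_{-s}y$, the ball $B(y_s,c_1\ell(y_s))$ lies in $B(y,c\ell(y)e^{cs})$. Its mean count is of order $Y(y_s)\ge Y(y)e^{s/2}$. This continues until $U\le u_0$, where $Y\gtrsim M$. So there is $c_2>0$ such that the mean count in $B(y,tr)$ is $\gtrsim\min(t^{c_2},M)$ for $t\ge1$. Consequently

$$P(d_{\mathcal X}(y)>tr)\lesssim\exp(-c\min(t^{c_2},M)).$$

It remains to treat the event $d_{\mathcal X}(y)>M^{1/c_2}r$, whose probability is $O(e^{-cM})$. By (14), $\|x\|=O(e^{\delta U(x)})$ for every $\delta>0$, so $p$ has all moments. Also $Y(y)\ge1$ implies $U(y)\le2\log M+c$, and hence $(1+\|y\|)/r\le M^c$. Since $d_{\mathcal X}(y)\le\|y\|+\sum_{i=2}^{K+1}\|X_i\|$, the Cauchy–Schwarz inequality finishes the proof. □

Finally, if $\xi\ge0$ and $E[\xi^q]\le c(q)\rho^q$ for all $q\ge1$, then the inequality $(\xi-t)_+\le\xi^{q+1}/t^q$ gives

$$E(\xi-t)_+\le c(q)\,\rho\min(1,\rho/t)^q.\tag{17}$$

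## 6 Region $S_1$

Condition (6) is equivalent to $1-\alpha/n-1/(2n)+\zeta<0$. We fix $\eta\in(0,1)$ so small that

$$\sigma=1-\frac\alpha n-\frac{1-\eta}{2n}\quad\text{satisfies}\quad\sigma+\zeta<0.\tag{18}$$

A cube $Q$ of side $ma$, $m\ge1$, is made into a block with spacing $a$ as follows. Take the grid that divides each side into $\lceil m\rceil$ equal parts, and let $F_Q$ be the grid points on $\partial Q$. The route $F_Q(z)$ divides the segment from $z$ to a nearest point of $F_Q$ into the fewest equal steps of length at most $a$. Given $X$, let $F_Q^+$ be the union of $X\cap Q$ and the whole grid.

**Lemma 7.** *Let $X$ be a Poisson process or the sample $\mathcal X$, with intensity $\lesssim a^{-n}$ on $Q$. Suppose that (15) holds on $\bar Q$ with $r=a$, also given a point at any $z\in Q$. Then*

$$E\Delta_X(Q)\lesssim a^\alpha m^{n-1+\eta},\qquad E[W_X(F_Q^+)^2]\lesssim a^{2\alpha}m^{2n}.$$

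*Proof.* Scale so that $a=1$. Since $n\ge2$, the $O(m^{n-1})$ points of $F_Q$ are connected by steps of length at most one. Hence $EW_X(F_Q)\lesssim m^{n-1}$.

If $u=\operatorname{dist}(z,\partial Q)$, the $L^q$ norm of $W_X(F_Q(z))$ is at most $c(q)(1+u)$. Bounding the maximum in (11) by the $\ell^q$ norm shows that its mean is at most $c(q)m^{1+n/q}$. By (17), the mean of the sum in (11) is at most

$$c(q)\,m^{n-1}\int_0^\infty(1+u)\min\Big(1,\frac{1+u}{u^\alpha}\Big)^qdu.\tag{19}$$

The integral is finite for large $q$ because $\alpha>1$. This proves the first bound.

For the second, let $N_j$ be the number of points in the $j$-th grid cell and $y_j$ a corner of that cell. Then

$$W_X(F_Q^+)\lesssim\sum_j(1+N_j)(1+d_X(y_j)^\alpha),$$

and each term is bounded in $L^2$. □

By (16), Lemma 7 applies to a Poisson process of intensity $\asymp a^{-n}$ on $Q$ or on any larger cube.

**Lemma 8.** *There are $\beta,\delta_0>0$, independent of $p$, with the following property. Let $X$ be a Poisson process on a cube $Q$ of side $s$ with positive $C^1$ intensity $\mu$. Suppose that $\|\nabla\log\mu\|\le\delta/s$ with $\delta\le\delta_0$, and that $m^n=\int_Q\mu\ge1$. Then*

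$$\Big|EL(X)-\beta\int_Q\mu^{1-\alpha/n}\Big|\lesssim(\delta+m^{\eta-1})\int_Q\mu^{1-\alpha/n}.$$

*Proof.* *1. Constant intensity.* Let $m^nb(m)$ be the mean cost for unit intensity on a cube of side $m$. Divide a cube of side $jm$, with $j$ an integer, into $j^n$ blocks of side $m$ and spacing one. Neighboring sets $F_Q$ share a corner. In Lemma 2(b), let $F$ be the union of the $F_Q$ and the routes of the points of $Z$. Then $W_X(F)\le K\sum_Q\Delta_X(Q)$.

Lemmas 2 and 7 now give $|b(jm)-b(m)|\lesssim m^{\eta-1}$, uniformly in $j$. Comparing with a common multiple, we obtain

$$|b(m)-b(m')|\lesssim m^{\eta-1}+m'^{\,\eta-1}$$

when $m/m'$ is rational. By scaling and conditioning on the number of points, $b$ is continuous, so this holds for all $m,m'\ge1$. Hence $b(m)=\beta+O(m^{\eta-1})$ for some $\beta$.

If $\#X\ge K$, then in any solution all points but at most one have an incident edge. Counting the points that have no neighbor within distance one shows that $\beta>0$.

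*2. Variable intensity.* Scale $Q$ to the unit cube. Let $f_i$ be the conditional density of the $i$-th coordinate given the earlier ones, under $\mu/\int\mu$. It is a ratio of marginals, each of which has logarithmic gradient at most $\delta$. Thus $f_i=1+O(\delta)$ and $\nabla f_i=O(\delta)$.

The Rosenblatt map [15] has $i$-th component $\int_0^{x^{(i)}}f_i(x^{(1)},\dots,x^{(i-1)},t)\,dt$. Its derivative differs from the identity by $O(\delta)$, and it sends $\mu$ to a constant intensity on $Q$. It changes all distances, and hence $L$, by a factor $1+O(\delta)$. Now apply the first part. □

Let $\mathcal D$ be the family of maximal half-open dyadic cubes $Q$ that contain a point $x_Q\in S_1$ with

$$\operatorname{side}(Q)\le\ell(x_Q)Y(x_Q)^{-1/(2n)}.$$

These cubes are disjoint, finite in number and cover $S_1$. By maximality, the side exceeds half of this bound. For large $T$, (13) shows that $\ell$, $p$ and $Y$ vary on $\bar Q$ by a factor $1+O(Y(x_Q)^{-1/(2n)})$. Give $Q$ the spacing $a_Q=(Mp(x_Q))^{-1/n}$. Its side is then $m_Qa_Q$ with $m_Q\asymp Y(x_Q)^{1/(2n)}$.

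Let $\mathcal D_1$ consist of the cubes of $\mathcal D$ on which $Y>T(1+T^{-1/(2n)})$ everywhere. Put $\mathcal D_0=\mathcal D\setminus\mathcal D_1$ and $F_0=\bigcup_{Q\in\mathcal D}F_Q$.

**Lemma 9.** *The quantities*

$$\sum_{Q\in\mathcal D}\Delta_{\mathcal X\cap Q}(Q),\qquad\sum_{Q\in\mathcal D}\Delta_{\mathcal X}(Q),\qquad W_{\mathcal X}(F_0),\qquad\sum_{Q\in\mathcal D_0}W_{\mathcal X}(F_Q^+)$$

*are negligible, and so is*

$$\sum_{Q\in\mathcal D_1}L(\mathcal X\cap Q)-\beta\int_{S_1}(Mp)^{1-\alpha/n}dx.$$

*Proof.* Put $J=\int_{Y\ge T/2}\ell^{\alpha-n}Y^\sigma dx$. Lemma 5 gives $\limsup_MJ/A_M\lesssim T^{\sigma+\zeta}$, so $J$ is negligible by (18). Also

$$\sum_{Q\in\mathcal D}a_Q^\alpha m_Q^{n-1+\eta}\asymp\sum_{Q\in\mathcal D}\int_Q\ell^{\alpha-n}Y^\sigma dx\le J.\tag{20}$$

Since $Y\lesssim M$, each cube has probability $O(M^{-1/2})$. Lemmas 3, 6 and 7 therefore bound the means of the first two quantities by $cJ$.

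For large $M$, the set $S_1$ is connected. Indeed, it contains a fixed compact connected set that includes $\{U\le u_0\}$, and its other points flow backward to that set inside $S_1$. So the graph that joins cubes of $\mathcal D$ with touching closures is connected. For touching $Q$ and $Q'$, the distance from $F_Q$ to $F_{Q'}$ is $\lesssim a_Q\asymp a_{Q'}$. Joining these sets along a spanning tree of the graph gives $EW_{\mathcal X}(F_0)\lesssim J$.

The cubes of $\mathcal D_0$ lie in $\{|Y/T-1|\le cT^{-1/(2n)}\}$. By Lemma 5,

$$\limsup_M\frac1{A_M}\sum_{Q\in\mathcal D_0}\int_Q(Mp)^{1-\alpha/n}dx\lesssim T^{\sigma+\zeta}.\tag{21}$$

The integral over $Q$ is of order $a_Q^\alpha m_Q^n$, so Lemma 7 shows that the fourth quantity is negligible.

Lemma 8 applies to $\mathcal P\cap Q$ with $\delta\lesssim1/m_Q$. By (20) and (21), the last claim of the lemma holds with $EL(\mathcal P\cap Q)$ in place of $L(\mathcal X\cap Q)$.

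It remains to bound the fluctuation. Lemma 1, applied to the empty graph, and Lemma 7 give

$$E[L(\mathcal P\cap Q)^2]\lesssim a_Q^{2\alpha}m_Q^{2n}\le a_Q^\alpha m_Q^{n-1+\eta}\cdot a_Q^\alpha m_Q^{2n-1},$$

where we used $n\ge2$. The last factor is $\lesssim\ell(x_Q)^\alpha Y(x_Q)^\sigma$. This in turn is $\lesssim J$, as one sees by integrating over $B(x_Q,c_1\ell(x_Q))$. By (20), the second moments sum to $O(J^2)$, and Lemma 3 completes the proof. □

## 7 Region $S_2$

Define $D$ by $\Lambda(-D)^{1+n\gamma}=T$. Thus $D\to\infty$ with $T$, and we assume $w\ge D\ge2$. The model box is

$$P_0=[0,w)^{n-1}\times[-D,w),$$

and $\Pi$ is the Poisson process on $P_0$ with intensity $\Lambda(h)$. Put

$$r(h)=\Lambda(h)^{-1/n}\quad(h\le0),\qquad r(h)=1+h\quad(h\ge0),\qquad a=r(-D).$$

Let $F_{P_0}$ be a grid on the bottom face with mesh between $a/2$ and $a$. The route $F_{P_0}(z)$ goes straight down from $z$, taking a step of length $r(h)$ from height $h$. Its last downward step is shortened to end on the bottom face. It then moves to a nearest grid point.

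**Lemma 10.** *We have*

$$\lim_{T\to\infty}\limsup_{w\to\infty}w^{1-n}E\Delta_\Pi(P_0)=0.$$

*Proof.* On $(-\infty,0]$, $\Lambda$ changes by at most a factor $e$ over a unit interval. We check (16) with $r=r(h)$ at a point of height $h$. If $h\le0$, count only the points in a slab of unit thickness that contains this height and lies between heights $-D$ and $0$. If $h\ge0$, count only the points with heights in $[-1,0]$. In both cases the mean count is $\gtrsim t$, so (15) holds with constants independent of $D$ and $w$.

It follows that $EW_\Pi(F_{P_0})\lesssim w^{n-1}a^{\alpha-n+1}$, and $a^{\alpha-n+1}\to0$ as $T\to\infty$. For $z$ of height $h$, the $L^q$ norm of $W_\Pi(F_{P_0}(z))$ is at most $c(q)\rho(h)$, where

$$\rho(h)=r(h)^\alpha+\int_{-D}^{\min(h,0)}r(t)^{\alpha-1}dt\le c(T)(1+h_+)^\alpha.$$

Bounding the maximum in (11) by the $\ell^2$ norm, its mean is at most $c(T)w^{(n-1)/2}$.

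For the sum in (11) we use (17). The distance from $z$ to $\partial P_0$ is the smaller of $h+D$ and the distance to the side and top faces. For fixed $T$, the side and top faces contribute $o(w^{n-1})$. This follows by dominated convergence after dividing the horizontal coordinates by $w$, since $\Lambda\rho$ is integrable on $[-D,\infty)$. The bottom face contributes at most $c(q)w^{n-1}$ times

$$\int_{-D}^\infty\Lambda(h)\rho(h)\min\Big(1,\frac{\rho(h)}{(h+D)^\alpha}\Big)^qdh.\tag{22}$$

We show that (22) tends to zero as $D\to\infty$, for a large fixed $q$.

*1. Heights near the bottom.* Consider $h+D\le1$ in case (A), and $h+D\le D/2$ in case (B). Here $r\asymp a$ and $\Lambda\asymp a^{-n}$. With $u=(h+D)/a$ we have $\rho\lesssim a^\alpha(1+u)$. This part of (22) is at most $c(q)a^{\alpha-n+1}$ times the integral in (19).

*2. Other heights in case (A).* Uniformly in $D$, $\rho(h)\lesssim e^{(\alpha-1)h/n}$ for $h\le0$ and $\rho(h)\lesssim(1+h)^\alpha$ for $h\ge0$. The integrand is at most $e^{-h}\rho\min(1,\rho)^q$, which has an integrable majorant on $\Re$ if $q(\alpha-1)>n$. The integrand also tends to zero for each $h$, so dominated convergence applies.

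*3. Other heights in case (B).* Only $-D/2\le h\le\theta$ matters. There $\Lambda\lesssim D^\theta$ and $\rho\lesssim D$, so this part is $O(D^{\theta+2-q(\alpha-1)})$. □

We now place copies of $P_0$ along $\Sigma_M$. Define $h_\epsilon$ by $\Lambda(h_\epsilon)^{1+n\gamma}=\epsilon$, and assume $w>h_\epsilon+1$. Let $R=R(M)\to\infty$ so slowly that the errors in Lemma 4 tend to zero uniformly on $\|y\|\le10R$. That lemma then shows that for $x,x'\in\Sigma_M$,

$$\|x-x'\|\le3R\max(\ell(x),\ell(x'))\quad\text{implies}\quad\ell(x')/\ell(x)=1+o(1).\tag{23}$$

Choose a maximal family of points $x_i\in\Sigma_M$ for which the balls $B(x_i,R\ell_i/4)$ are disjoint, where $\ell_i=\ell(x_i)$. Put $B_i=B(x_i,R\ell_i)$.

For each $i$, tile the slab $-D\le h<w$ by horizontal translates of $P_0$ and map the tiles by $\Psi_{x_i}$. Keep the images that lie in $B_i$ and miss every $B_j$ with $j<i$. The kept boxes form a disjoint family $\mathcal B$. A box $P$ obtained from $x_i$ has the scale $\ell_P=\ell_i$ and inherits the block structure of $P_0$.

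On these boxes $Y\le T+o(1)$. For large $M$ they are therefore disjoint from the cubes of $\mathcal D_1$.

**Lemma 11.** *Let $N=S_2\setminus\bigcup_{P\in\mathcal B}P$. For fixed $T,\epsilon,w$ and $M\to\infty$,*

$$\sup_{S_2}\ell^\alpha=o(A_M),\qquad\int_N\ell^{\alpha-n}dx=o(A_M),\qquad w^{n-1}\sum_{P\in\mathcal B}\ell_P^\alpha\sim A_M.$$

*Proof.* By Lemma 4, the ball $B(x_i,R\ell_i/4)$ contributes $\gtrsim R^{n-1}\ell_i^\alpha$ to $\int_{1\le Y\le2}\ell^{\alpha-n}$. Lemma 5 gives

$$R^{n-1}\sum_i\ell_i^\alpha\lesssim A_M.\tag{24}$$

By (14), a point of $S_2$ is within $c(T,\epsilon)\ell(x)$ of the point $x\in\Sigma_M$ on its flow line. By maximality and (23), $x$ is within $(1/2+o(1))R\ell_i$ of some $x_i$. Thus the balls $B_i$ cover $S_2$.

In the chart at $x_i$, the points of $S_2\cap B(x_i,2R\ell_i)$ have heights in $[-D-o(1),h_\epsilon+o(1)]$. At these points $\ell/\ell_i$ is bounded above and below in terms of $T$ and $\epsilon$. The first claim now follows from (24).

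Let $z\in N$, and let $i$ be the first index with $z\in B_i$. The points whose height in this chart is below $-D$ fill a volume $o(R^{n-1})\ell_i^n$. Any other $z$ lies in a discarded tile, which must meet $\partial B_j$ for some $j\le i$. By (23), $z$ is then within $c(T,w)\ell_j$ of $\partial B_j$. The part of $S_2$ this close to $\partial B_j$ has volume at most $c(T,w)R^{n-2}\ell_j^n$. Summing and using (24) proves the second claim.

For the third, compute $\int_{1\le Y\le2}\ell^{\alpha-n}$ in two ways. By Lemma 5 it is $(c_*+o(1))A_M$, where

$$c_*=\int_{1\le\Lambda^{1+n\gamma}\le2}\Lambda^{\gamma(\alpha-n)}dh>0.$$

By Lemma 4, each box contributes $(c_*+o(1))w^{n-1}\ell_P^\alpha$. The set $N$ contributes $o(A_M)$. □

Put $\lambda(T,w)=w^{1-n}EL(\Pi)$. This number depends on $p$ only through $\gamma$.

**Lemma 12.** *The quantities*

$$\sum_{P\in\mathcal B}\Delta_{\mathcal X\cap P}(P)\qquad\text{and}\qquad\sum_{P\in\mathcal B}L(\mathcal X\cap P)-\lambda(T,w)A_M$$

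*are negligible.*

*Proof.* Pulled back to $P_0$, the process $\mathcal P\cap P$ has an intensity converging uniformly to $\Lambda$, uniformly in $P$. It and $\Pi$ can be realized as thinnings of one Poisson process of constant intensity on $P_0$, in such a way that they agree with probability $1-o(1)$. For $X\subset P_0$, both $L(X)$ and $\Delta_X(P_0)$ are at most $c(T,w)(1+\#X)$. Consequently

$$EL(\mathcal P\cap P)=\ell_P^\alpha(EL(\Pi)+o(1)),\qquad E\Delta_{\mathcal P\cap P}(P)=\ell_P^\alpha(E\Delta_\Pi(P_0)+o(1)).$$

Each box has probability at most $c(T,w)/M$. The first claim follows from Lemmas 3, 10 and 11.

By Lemma 11, $\sum_PEL(\mathcal P\cap P)=(\lambda(T,w)+o(1))A_M$ and

$$\sum_PE[L(\mathcal P\cap P)^2]\le c(T,w)\sum_P\ell_P^{2\alpha}=o(A_M^2).$$

Lemma 3 gives the second claim. □

## 8 Region $S_3$

The points of $S_3$ and $N$, and the loose points of the boxes, will be attached directly to $F_0$. Adding a point $z$ to a set containing $F_0$ increases $W_{\mathcal X}$ by at most

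$$g(z)=\operatorname{dist}(z,F_0)^\alpha+d_{\mathcal X}(z)^\alpha.$$

**Lemma 13.** *The quantities*

$$\sum_{z\in\mathcal X\cap(S_3\cup N)}g(z)\qquad\text{and}\qquad\sum_{P\in\mathcal B}\max_{z\in\mathcal X\cap P}g(z)$$

*are negligible.*

*Proof.* Any $z'\in S_1$ is within $c\ell(z')$ of $F_0$. Lemma 6 and the Lipschitz property of $d_{\mathcal X}$ give

$$E[g(X_1)^2\mid X_1=z]^{1/2}\lesssim(\|z-z'\|+\ell(z'))^\alpha.\tag{25}$$

For $z\in S_2\cup S_3$, take $z'=\Phi_{-s}z$ with $Y(z')=T$. By (14), uniformly as $M\to\infty$,

$$T/Y(z)=e^{(1+n\gamma+o(1))s},\qquad\|z-z'\|+\ell(z')\le(1+s)e^{(\gamma+o(1))s}\ell(z).$$

For large $M$, the right side of (25) is therefore at most $c(T)\ell(z)^\alpha Y(z)^{-\chi}$, where

$$\chi=\frac{\alpha\gamma}{1+n\gamma}+\frac1{2n}.$$

The mean of the first quantity is at most $c(T)\int_{S_3\cup N}\ell^{\alpha-n}Y^{1-\chi}dx$. The integral over $N$ is $o(A_M)$ by Lemma 11. Since

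$$1-\chi+\zeta=\frac{1+\gamma}{1+n\gamma}-\frac1{2n}\ge\frac1{2n},$$

Lemma 5 bounds the integral over $S_3$ by $(c\epsilon^{1/(2n)}+o(1))A_M$. This suffices, because $\epsilon\to0$ is taken before $T\to\infty$ in (7).

For $z\in P$ of height $h$ in the chart of $P$, take for $z'$ the point below it at height $-D-1$. By Lemma 4, $z'\in S_1$ for large $M$, and the right side of (25) is at most $c(T)\ell_P^\alpha(1+h_+)^\alpha$. Hence, for large $M$,

$$E\max_{z\in\mathcal X\cap P}g(z)\le\Big(E\sum_{z\in\mathcal X\cap P}g(z)^2\Big)^{1/2}\le c(T)\ell_P^\alpha w^{(n-1)/2}.$$

By Lemma 11, the sum over $P$ is at most $c(T)w^{-(n-1)/2}A_M$. □

## 9 Proof of Theorem 2

Apply Lemma 2 to the disjoint blocks $\mathcal D_1\cup\mathcal B$. By part (a) and Lemmas 9 and 12, the sum of the block costs exceeds $L(\mathcal X)$ by at most a negligible quantity.

For the opposite inequality, let $Z$ be the set from part (b). A sample point outside the blocks lies in a cube of $\mathcal D_0$ or in $S_3\cup N$. Hence $Z$ is contained in the union $F$ of the following sets:

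- $F_0$ and the sets $F_Q^+$, $Q\in\mathcal D_0$;
- the routes $F_Q(z)$ for $Q\in\mathcal D_1$ and $z\in Z\cap Q$;
- the sets $Z\cap P$, $P\in\mathcal B$, and $\mathcal X\cap(S_3\cup N)$.

By (8),

$$\begin{aligned}W_{\mathcal X}(F)\le{}&W_{\mathcal X}(F_0)+\sum_{Q\in\mathcal D_0}W_{\mathcal X}(F_Q^+)+K\sum_{Q\in\mathcal D_1}\Delta_{\mathcal X}(Q)\\&+K\sum_{P\in\mathcal B}\max_{z\in\mathcal X\cap P}g(z)+\sum_{z\in\mathcal X\cap(S_3\cup N)}g(z).\end{aligned}$$

This is negligible by Lemmas 9 and 13. So $L(\mathcal X)$ differs negligibly from the sum of the block costs. By Lemmas 9 and 12, it differs negligibly from

$$\beta\int_{S_1}(Mp)^{1-\alpha/n}dx+\lambda(T,w)A_M.$$

Lemma 5 gives

$$I_M-\int_{S_1}(Mp)^{1-\alpha/n}dx=\Big(\int_{-D}^0\Lambda^{1-\alpha/n}dh+o(1)\Big)A_M.$$

Set $\kappa(T,w)=\lambda(T,w)-\beta\int_{-D}^0\Lambda^{1-\alpha/n}dh$ and $\xi_M=(L(\mathcal X)-\beta I_M)/A_M$. Neither depends on $\epsilon$, and we have shown that

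$$\lim_{T\to\infty}\limsup_{w\to\infty}\limsup_{M\to\infty}E|\xi_M-\kappa(T,w)|=0.\tag{26}$$

The sequence $\xi_M$ does not depend on $T$ or $w$. By (26), $E\xi_M$ is a Cauchy sequence, and we let $\kappa$ be its limit. Using (26) again,

$$\lim_{T\to\infty}\limsup_{w\to\infty}|\kappa(T,w)-\kappa|=0,$$

and then $E|\xi_M-\kappa|\to0$. The last display determines $\kappa$ from the numbers $\kappa(T,w)$, so $\kappa$ depends on $p$ only through $\gamma$. □

*Proof of Corollary 1.* Note that

$$1-\frac\alpha n+\zeta=\frac{\alpha_c-\alpha}{n(1+n\gamma)}.$$

Apply Lemma 5 to $\psi(y)=y^{1-\alpha/n}$, restricted to $y\ge1$ if $\alpha>\alpha_c$ and to $y<1$ if $\alpha<\alpha_c$. This gives, respectively,

$$I_M\sim\frac{nA_M}{\alpha-\alpha_c},\qquad\int_\Omega(Mp)^{1-\alpha/n}dx-I_M\sim\frac{nA_M}{\alpha_c-\alpha}.$$

Both limits now follow from Theorem 2.

It remains to show that $\tau>0$ in (i). By (13), a sample point at $x\in\{1\le Y\le2\}$ has no neighbor within $c_1\ell(x)$ with probability bounded away from zero. All such points but at most one have an incident edge in the optimal solution. Therefore

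$$EL(\mathcal X)\ge c\int_{1\le Y\le2}Mp\,\ell^\alpha dx-\sup_{1\le Y\le2}(c_1\ell)^\alpha.$$

By Lemmas 5 and 11, the right side is $\gtrsim A_M$ for large $M$. □

*Proof of Corollary 2.* Here $\nabla U(x)=x$. Thus $\Sigma_M$ is the sphere whose radius $R_M$ satisfies

$$R_M^2=2\log M-n\log(2\pi R_M^2)=2\log M-n\log(4\pi\log M)+o(1).$$

We have $A_M=nV_nR_M^{2n-2-\alpha}$, and $I_M=V_nR_M^n$ when $\alpha=n$. Substitute these into Theorem 2 and Corollary 1. □
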